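# Apprenticeship Learning for Every Attitude to Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an apprentice who knows neither the reward function nor the attitude to risk by which it will be judged. Syed and Schapire showed how to match or beat an expert in expected return. We extend their guarantee to the whole distribution of the return. Consider a known discounted MDP with $n$ states and $k$ features, with returns scaled to $[-1,1]$. From $O(\epsilon^{-2}\ln k)$ demonstrations, our algorithm finds one policy that is as good as the expert, up to $\epsilon$, for every convex combination of the features and every nondecreasing 1-Lipschitz utility. Up to the same error, it beats the expert by the largest margin that any policy can guarantee. Its running time is a polynomial of degree $O(\epsilon^{-2})$. With no features at all, $n^{O(1/\epsilon)}$ demonstrations suffice to match the expert's return distribution under every bounded reward, again in polynomial time for fixed $\epsilon$.

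We also prove three lower bounds. The memory our policies use is optimal up to a constant factor. Under the non-uniform Exponential Time Hypothesis, the degree $\epsilon^{-2}$ is nearly optimal for learners that see at most $\sqrt n$ demonstrations. If noisy sparse parities are hard, every polynomial-time learner without features needs $n^{\Omega(1/\epsilon)}$ demonstrations.

## 1 Introduction

Apprenticeship learning begins with the observation that good behavior is easier to demonstrate than to specify. Abbeel and Ng [1] assumed that the unknown reward is a weighted sum of known features, and showed how to do as well as an expert whatever the weights are. Syed and Schapire [2] recast the problem as a game. Their MWAL algorithm needs a number of demonstrations logarithmic in the number of features, and can improve on the expert.

Both results concern expected return. But a passenger who cannot say how speed should be traded against comfort will also be unable to say how a good average should be traded against an occasional terrible ride. An apprentice can equal the expert on average while being far less reliable. As we will see, this is unavoidable for the policies that these algorithms return.

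In this paper we let the adversary choose a utility function as well as the weights. The apprentice must then control the distribution of the return under all the candidate rewards at once, and this requires memory. For one known reward it is enough to remember the total collected so far. Doing that for $k$ features gives a state space exponential in $k$.

We show that the apprentice can instead remember $O(\epsilon^{-2})$ states of its own trajectory, recorded at random times. This one memory serves for all rewards. It leads to an algorithm that has the sample complexity of MWAL, retains the ability to surpass the expert, and runs in polynomial time for each fixed $\epsilon$. We then remove the features, and we remove knowledge of the transition function. In those two settings the guarantee is to match the expert.

| | $k$ features | No features |
|---|---|---|
| Demonstrations | $O(\epsilon^{-2}\ln k)$ | $n^{O(1/\epsilon)}$ |
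| Degree of the running time | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| Bits of memory | $O(\epsilon^{-2}\ln n)$ | $O(\epsilon^{-2}\ln n)$ |

The table is for known transitions and constant confidence. Section 7 shows that the memory bound is tight. It also gives conditional lower bounds for the running time in the first column and the number of demonstrations in the second.

Santara et al. [3] and Lacotte et al. [4] added a single tail-risk criterion to adversarial imitation. The closest work to ours is that of Lazzati and Metelli [5], who introduced return distribution matching. For a known reward, they solve it by adding the running total to the state. For an unknown reward, they show that polynomially many demonstrations suffice given an oracle that optimizes over all history-dependent policies, and they ask whether this oracle can be approximated efficiently. Under the parity assumption, Theorem 8 shows that it cannot be, even to a small constant accuracy. Theorem 4 shows that more demonstrations make the learning problem tractable, and together the two theorems determine the order of the exponent. For the related problem of planning with a known nonlinear utility of $k$ totals, Peng et al. [6] give an algorithm that is exponential in $k$.

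## 2 Preliminaries

We are given an MDP\R $M=(\mathcal S,\mathcal A,\gamma,D,\theta,\boldsymbol\phi)$. It has $n=|\mathcal S|\ge2$ states, a finite action set, a discount factor $\gamma\in(0,1)$, an initial distribution $D$, a transition function $\theta$, and features $\boldsymbol\phi:\mathcal S\to[-1,1]^k$. All numerical inputs are rational, and $\epsilon,\delta\in(0,1)$. The letter $C$ denotes absolute constants.

Policies, including the expert's policy $\pi_E$, may be randomized and may depend on the whole history. The *return* under a reward $r:\mathcal S\to[-1,1]$ and the vector of *feature totals* are the random variables
$$G_r=(1-\gamma)\sum_{t\ge0}\gamma^t r(s_t),\qquad \boldsymbol\Phi=(1-\gamma)\sum_{t\ge0}\gamma^t\boldsymbol\phi(s_t).$$
As in [2], the true reward is $\mathbf w\cdot\boldsymbol\phi$ for an unknown $\mathbf w$ in the probability simplex $\mathbb S^k$. Its return is $\mathbf w\cdot\boldsymbol\Phi$.

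Let $\mathcal U$ be a nonempty family of nondecreasing 1-Lipschitz functions on $\mathbb R$, called *utilities*. A policy $\pi$ *leads by* $v$ if
$$E_\pi\, u(\mathbf w\cdot\boldsymbol\Phi)\ \ge\ E_{\pi_E}\,u(\mathbf w\cdot\boldsymbol\Phi+v)\qquad\text{for all }\mathbf w\in\mathbb S^k,\ u\in\mathcal U .$$
That is, every judge likes $\pi$ at least as much as an expert who receives a bonus of $v$. The expert leads itself by $0$. The *game value* $v^*$ is the supremum of the $v\in[0,2]$ by which some policy leads. Enlarging $\mathcal U$ can only decrease $v^*$.

Three families are of particular interest. The identity function alone gives the game of [2]. All concave utilities give second-order stochastic dominance, and all utilities give first-order stochastic dominance.

For any $\eta>0$, every family has a subfamily $\mathcal U_\eta$ of size $2^{O(1/\eta)}$ that approximates each member within $\eta$ on $[-1,3]$, up to an additive constant. We assume that such a subfamily can be listed and evaluated efficiently. In the three examples, piecewise linear functions on a grid will do.

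The Wasserstein distance between the returns of two policies is
$$W_r(\pi,\pi')=\sup_{u\ 1\text{-Lipschitz}}\ \big|E_\pi u(G_r)-E_{\pi'}u(G_r)\big| .$$

We observe $m$ independent demonstrations $(s^i_0,\dots,s^i_H)$ from $\pi_E$, and set $\hat{\boldsymbol\Phi}_i=(1-\gamma)\sum_{t\le H}\gamma^t\boldsymbol\phi(s^i_t)$. The expert's actions are not needed until Section 6.

## 3 Review of the MWAL Algorithm

MWAL alternates between planning for a weighted sum of the features and updating the weights multiplicatively. It returns a *mixed policy*, which draws a stationary policy at time 0 and follows it from then on. In our scaling, with exact planning, its guarantee is as follows.

**Theorem 1 (Syed and Schapire [2]).** *Let $\mathcal U$ contain only the identity, and let $\mathbf w\in\mathbb S^k$ be the true weights. Given $m=O(\epsilon^{-2}\ln(2k/\delta))$ demonstrations of length $O(\ln(2/\epsilon)/(1-\gamma))$, MWAL returns a mixed policy $\psi$ that with probability at least $1-\delta$ satisfies*
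$$E_\psi[\mathbf w\cdot\boldsymbol\Phi]\ge E_{\pi_E}[\mathbf w\cdot\boldsymbol\Phi]+v^*-\epsilon .$$

Mixed policies cannot give such a guarantee for general utilities. Consider two features, one the negative of the other. A fair coin decides whether a first stage adds $+1$ or $-1$ to the first feature. The two branches then merge, and the agent chooses whether a second stage adds $+1$ or $-1$. The expert always cancels the coin, so its return is zero for every $\mathbf w$. A mixed policy chooses independently of the coin. Half the time, one of its two totals is $-2$.

## 4 Apprenticeship Learning via Sampled Memory

Give the apprentice $\ell$ alarm clocks and an empty *bag*, which will hold a multiset of states. At each step $t$, every clock that has not yet rung rings with probability $1-\gamma$, independently of everything else. For each clock that rings, a copy of $s_t$ is put in the bag.

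Let $b_t$ be the bag just before step $t$. With probability one the bag eventually becomes *full*, with $\ell$ entries, and we call it the *final bag*. For a full bag $b$ and a function $f$ on states, $f(b)$ denotes the average of $f$ over the entries of $b$.

From now on a policy may observe past rings, though not future ones. A *bag policy* chooses its action from a distribution that depends only on $(s_t,b_t)$. It needs at most $\lceil\ell\log_2(n+1)\rceil$ bits of memory.

The pairs $z=(s,b)$ are the states of a larger MDP. Let $R=\ell-|b|$, and let $b'$ be $b$ with $j$ copies of $s$ added. The transition probabilities are
$$P(s',b'\mid s,b,a)=\theta(s,a,s')\binom Rj(1-\gamma)^j\gamma^{R-j}.$$
The initial distribution $\tilde D$ is $D$ together with the empty bag. Let $\mathcal Z$ be the set of pairs whose bag is not full, so that $|\mathcal Z|\le n(n+1)^\ell$.

The *flow* of a policy assigns to each $(z,a)\in\mathcal Z\times\mathcal A$ its expected number of visits. Let $X$ be the set of $x\ge0$ satisfying
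$$\sum_a x(z',a)=\tilde D(z')+\sum_{z,a}x(z,a)P(z'\mid z,a)\qquad(z'\in\mathcal Z). \tag{1}$$
For $x\in X$ and a full bag $b$, put
$$p_x(b)=\sum_{z,a,s'}x(z,a)P(s',b\mid z,a).$$
Let $\pi_x$ be the bag policy that in $z$ plays $a$ with probability proportional to $x(z,a)$. It plays a fixed action if these numbers all vanish or the bag is full.

The first lemma is the classical correspondence between policies and flows [7], which was brought to apprenticeship learning in [8].

**Lemma 1.** *The flow $x$ of any policy lies in $X$, and the policy's final bag has law $p_x$. Every $x\in X$ is the flow of $\pi_x$.*

*Proof.* From any starting point, the bag is still not full after $t$ steps with probability at most $\ell\gamma^t$. So flows are finite. Conditioning on the preceding step gives both (1) and the law of the final bag.

Conversely, let $x\in X$ and $y(z)=\sum_ax(z,a)$. Let $P_x$ be the transition matrix of $\pi_x$ restricted to $\mathcal Z$. Then (1) reads $y=\tilde D+yP_x$. The row sums of $P_x^t$ are at most $\ell\gamma^t$, so $y=\tilde D\sum_tP_x^t$. This is the vector of expected visits under $\pi_x$, and $x(z,a)=y(z)\pi_x(a\mid z)$. ∎

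If a policy ignores the clocks, its final bag is an independent sample from its discounted trajectory. A bag policy, however, steers according to what has already been sampled. The next lemma shows that the sample remains accurate. A similar martingale argument shows that sampling from a stream withstands an adaptive adversary [9].

**Lemma 2.** *For every policy and every $r:\mathcal S\to[-1,1]$, the final bag $b$ satisfies $E|r(b)-G_r|\le3/\sqrt\ell$.*

*Proof.* Let $R_t=\ell-|b_t|$, and let $N_t$ be the number of rings at step $t$. Since $r(b)=\frac1\ell\sum_tN_tr(s_t)$,
$$r(b)-G_r=\frac1\ell\sum_t\big(N_t-(1-\gamma)R_t\big)r(s_t)+(1-\gamma)\sum_t\Big(\frac{R_t}\ell-\gamma^t\Big)r(s_t).$$
Under any policy, $R_t$ is binomial with parameters $(\ell,\gamma^t)$. Given the history up to and including $s_t$, $N_t$ is binomial with parameters $(R_t,1-\gamma)$.

The first sum is therefore a sum of martingale differences. Its second moment is at most $\sum_t(1-\gamma)ER_t=\ell$, so the first term has expected absolute value at most $1/\sqrt\ell$. The second term has expected absolute value at most
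$$(1-\gamma)\sum_t\sqrt{\gamma^t/\ell}=\frac{1+\sqrt\gamma}{\sqrt\ell}\le\frac2{\sqrt\ell}.\qquad∎$$

**Theorem 2.** *For every policy $\pi$ there is a bag policy $\pi'$ such that $W_r(\pi,\pi')\le6/\sqrt\ell$ for all $r:\mathcal S\to[-1,1]$.*

*Proof.* Let $x$ be the flow of $\pi$, and take $\pi'=\pi_x$. The two final bags have the same law by Lemma 1. Apply Lemma 2 to each policy. ∎

The policy $\pi'$ does not depend on the reward, and the error depends on neither the number of states nor the discount factor.

## 5 The Sampled Memory Apprenticeship Learning (SMAL) Algorithm

Theorem 2 lets us restrict attention to bag policies. We have too few demonstrations to estimate the expert's flow. Instead, we search for any flow that passes a finite list of tests. Let $\mathbb S^k_\ell$ be the set of averages of $\ell$ standard basis vectors, with repetition allowed. It has at most $k^\ell$ elements.

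---

**Algorithm 1** The SMAL algorithm

1. **Given:** $M$, $\mathcal U$, $\epsilon$, and the totals $\hat{\boldsymbol\Phi}_1,\dots,\hat{\boldsymbol\Phi}_m$.
2. Let $\eta=\epsilon/11$ and $\ell=\lceil36/\eta^2\rceil$.
3. For each multiple $v$ of $\eta$ in $[0,2]$, use linear programming to look for $x\in X$ such that, for all $\mathbf w\in\mathbb S^k_\ell$ and $u\in\mathcal U_\eta$,
$$\sum_bp_x(b)\,u(\mathbf w\cdot\boldsymbol\phi(b))\ \ge\ \frac1m\sum_{i=1}^mu(\mathbf w\cdot\hat{\boldsymbol\Phi}_i+v)-3\eta. \tag{2}$$
4. Let $\hat v$ be the largest feasible $v$, and let $x$ be a solution for it. Return $\hat\pi=\pi_x$. If no $v$ is feasible, return any policy.

---

**Theorem 3.** *Suppose that $m\ge C\epsilon^{-2}\ln(2k/\delta)$ and $H\ge\ln(11/\epsilon)/(1-\gamma)$. With probability at least $1-\delta$, SMAL returns a policy $\hat\pi$ such that*
$$E_{\hat\pi}\,u(\mathbf w\cdot\boldsymbol\Phi)\ \ge\ E_{\pi_E}\,u(\mathbf w\cdot\boldsymbol\Phi+v^*)-\epsilon\qquad\text{for all }\mathbf w\in\mathbb S^k,\ u\in\mathcal U. \tag{3}$$
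*The running time is $(nk)^{O(1/\epsilon^2)}$ times a fixed polynomial in the input length. The policy uses $O(\epsilon^{-2}\ln n)$ bits of memory.*

For the identity utility, (3) is the guarantee of Theorem 1. For another example, recall that the conditional value at risk is $\mathrm{CVaR}_\alpha(G)=\max_c\{c+E\min(G-c,0)/\alpha\}$. If $\mathcal U$ contains the concave utilities, the apprentice's $\mathrm{CVaR}_\alpha$ is at least the expert's plus $v^*-\epsilon/\alpha$, for all $\alpha\in(0,1]$ and all $\mathbf w$ at once.

We first show that ranging over utilities does not change the order of the sample size. The quantity below is a max-sliced Wasserstein distance, for which Boedihardjo [10] proves closely related bounds.

**Lemma 3.** *Let $\boldsymbol\Phi_1,\dots,\boldsymbol\Phi_m$ be independent copies of a random vector $\boldsymbol\Phi\in[-1,1]^k$. With probability at least $1-\delta$, for all $\mathbf w\in\mathbb S^k$ and all 1-Lipschitz $u$,*
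$$\Big|\frac1m\sum_iu(\mathbf w\cdot\boldsymbol\Phi_i)-Eu(\mathbf w\cdot\boldsymbol\Phi)\Big|\le C\sqrt{\frac{\ln(2k/\delta)}m}.$$

*Proof.* We may restrict $u$ to the set $\mathcal L$ of 1-Lipschitz functions on $[-1,1]$ with $u(0)=0$. This set is closed under negation. Changing one sample changes the supremum of the left side by at most $2/m$, so by McDiarmid's inequality it suffices to bound its expectation.

By symmetrization, it then suffices to fix the samples and prove $E\sup Y_{u,\mathbf w}\le C\sqrt{\ln2k}$, where
$$Y_{u,\mathbf w}=m^{-1/2}\sum_i\sigma_iu(\mathbf w\cdot\boldsymbol\Phi_i)$$
and the $\sigma_i$ are independent random signs. This process has subgaussian increments for the sum of the pseudometrics
$$d_1(u,u')=\|u-u'\|_\infty,\qquad d_2(\mathbf w,\mathbf w')=\Big(\frac1m\sum_i\big((\mathbf w-\mathbf w')\cdot\boldsymbol\Phi_i\big)^2\Big)^{1/2}.$$
The generic chaining bound [11, Ch. 2], applied to products of admissible partitions, gives
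$$E\sup Y_{u,\mathbf w}\le C\big(\gamma_2(\mathcal L,d_1)+\gamma_2(\mathbb S^k,d_2)\big),$$
where $\gamma_2$ is Talagrand's functional.

The metric entropy of $\mathcal L$ at scale $t$ is $O(1/t)$, so Dudley's integral bounds the first term by a constant. By the majorizing measure theorem [11, Ch. 2], the second term is at most a constant times the expected supremum of the Gaussian process with metric $d_2$. With independent standard Gaussians $g_i$, that supremum has expectation
$$E\max_{j\le k}\ m^{-1/2}\sum_ig_i\boldsymbol\Phi_i(j)\le\sqrt{2\ln k}.\qquad∎$$

*Proof of Theorem 3.* Truncation changes each feature total by at most $\gamma^H\le\eta$. A shifted utility is still 1-Lipschitz. So by Lemma 3, with probability at least $1-\delta$,
$$\Big|\frac1m\sum_iu(\mathbf w\cdot\hat{\boldsymbol\Phi}_i+v)-E_{\pi_E}u(\mathbf w\cdot\boldsymbol\Phi+v)\Big|\le2\eta\quad\text{for all }u,\mathbf w,v. \tag{4}$$
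Assume that this holds. By Lemmas 1 and 2, a policy $\pi$ with flow $x$ satisfies
$$\Big|\sum_bp_x(b)u(\mathbf w\cdot\boldsymbol\phi(b))-E_\pi u(\mathbf w\cdot\boldsymbol\Phi)\Big|\le\eta\quad\text{for all }u,\mathbf w. \tag{5}$$
In fact the left side is at most $\eta/2$, which leaves room that we use in Section 6.

*Feasibility.* Let $v$ be the largest multiple of $\eta$ strictly below $v^*$, or $0$ if $v^*=0$. Since utilities are nondecreasing, some policy leads by $v$. By (4) and (5), its flow satisfies (2). Hence $\hat v$ exists and $\hat v\ge v^*-\eta$.

*The listed tests.* For $\mathbf w'\in\mathbb S^k_\ell$ and $u'\in\mathcal U_\eta$, applying (5), (2) and (4) in turn gives
$$E_{\hat\pi}u'(\mathbf w'\cdot\boldsymbol\Phi)\ge E_{\pi_E}u'(\mathbf w'\cdot\boldsymbol\Phi+\hat v)-6\eta. \tag{6}$$

*All tests.* We use Maurey's sampling argument, familiar in game theory from [12]. Fix $\mathbf w\in\mathbb S^k$ and $u\in\mathcal U$. After adding a constant to $u$, choose $u'\in\mathcal U_\eta$ within $\eta$ of $u$ on $[-1,3]$. Let $\mathbf w'$ be the average of $\ell$ basis vectors drawn independently according to $\mathbf w$.

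For each $\mathbf y\in[-1,1]^k$ we have $E|\mathbf w'\cdot\mathbf y-\mathbf w\cdot\mathbf y|\le1/\sqrt\ell\le\eta$. Therefore
$$\big|E_{\mathbf w'}u'(\mathbf w'\cdot\mathbf y+v)-u(\mathbf w\cdot\mathbf y+v)\big|\le2\eta\qquad(0\le v\le2).$$
Averaging (6) over $\mathbf w'$ gives the same inequality for $(u,\mathbf w)$ with error $10\eta$. Replacing $\hat v$ by $v^*$ costs at most another $\eta$. This proves (3).

Finally, there are $O(1/\eta)$ linear programs. Each has at most $n(n+1)^\ell|\mathcal A|$ variables, the constraints defining $X$, and $k^\ell2^{O(1/\eta)}$ further constraints. The coefficients have length polynomial in $\ell$ and the input length. ∎

### 5.1 When no features are available

Now suppose that the reward may be any function $r:\mathcal S\to[-1,1]$. Since $r$ and $-r$ are both possible, the goal is to match the expert. Taking all $2^n$ sign patterns as features would make SMAL exponential in $n$. Estimating the law of the expert's final bag directly would use $n^{O(1/\epsilon^2)}$ demonstrations.

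We can do better. Although the apprentice remembers about $\epsilon^{-2}$ states, it only has to learn the joint law of about $\epsilon^{-1}$ of them.

**Theorem 4.** *There is an algorithm that, given $(\mathcal S,\mathcal A,\gamma,D,\theta)$ and $m=n^{O(1/\epsilon)}\ln(2/\delta)$ demonstrations of length $H\ge C/(\epsilon(1-\gamma))$, returns a bag policy $\hat\pi$ that with probability at least $1-\delta$ satisfies*
$$W_r(\hat\pi,\pi_E)\le\epsilon\qquad\text{for all }r:\mathcal S\to[-1,1]. \tag{7}$$
*The running time is $n^{O(1/\epsilon^2)}$ times a fixed polynomial in the input length. The policy uses $O(\epsilon^{-2}\ln n)$ bits of memory.*

*Proof.* Let $\ell=\lceil144/\epsilon^2\rceil$, $d=\lceil16/\epsilon\rceil$ and $\xi=\epsilon3^{-d}/96$. For a law $p$ on full bags, let $Qp$ be the law on $\mathcal S^d$ obtained by drawing a bag from $p$ and then drawing $d$ of its entries with replacement. The map $Q$ is linear and does not increase $\ell_1$ distances. Let $p_E$ be the law of the expert's final bag.

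*The algorithm.* The expert ignores the clocks, so we can run them after the fact. Do so on each demonstration and draw $d$ entries from the final bag. If the bag does not fill in time, record a fixed tuple instead. Let $\hat Q$ be the empirical law of these $m$ tuples. By linear programming, find $x\in X$ minimizing $\|Qp_x-\hat Q\|_1$, and return $\pi_x$.

*Estimation.* The standard bound for empirical distributions gives, with probability at least $1-\delta$,
$$\|\hat Q-Qp_E\|_1\le2\ell\gamma^H+\sqrt{n^d/m}+\sqrt{2\ln(1/\delta)/m}\le\xi$$
for $m$ and $H$ as stated. The expert's flow lies in $X$, so the minimum is at most $\xi$. Thus the law $p$ of the final bag of $\hat\pi$ satisfies $\|Qp-Qp_E\|_1\le2\xi$. We will use only the weaker bound
$$\|Qp-Qp_E\|_1\le4\xi. \tag{8}$$

*From moments to distributions.* This step follows Kong and Valiant [13]. Fix $r$. For $j\le d$,
$$E_{b\sim p}\,r(b)^j=E_{(s_1,\dots,s_d)\sim Qp}\ r(s_1)\cdots r(s_j).$$
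By (8), each of the first $d$ moments of $r(b)$ differs by at most $4\xi$ between $p$ and $p_E$.

Let $u$ be 1-Lipschitz with $u(0)=0$. By Jackson's theorem [14], some polynomial $f$ of degree at most $d$ is within $\pi/(2d+2)\le2/d$ of $u$ on $[-1,1]$. Since $|f|\le2$ there, its Chebyshev coefficients have absolute value at most 4. By the three-term recurrence, the monomial coefficients of the $j$th Chebyshev polynomial have absolute sum at most $3^j$. So those of $f$ have absolute sum at most $6\cdot3^d$. It follows that
$$\big|E_pu(r(b))-E_{p_E}u(r(b))\big|\le\frac4d+6\cdot3^d\cdot4\xi\le\frac\epsilon2 .$$
Applying Lemma 2 to both policies adds at most $6/\sqrt\ell\le\epsilon/2$. ∎

## 6 When the transition function is unknown

As in [2], we can estimate $\theta$ from the demonstrations and keep the apprentice where the estimate is reliable. No interaction with the environment is needed.

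**Theorem 5.** *Suppose that $\theta$ is unknown and the demonstrations record actions. Then Theorem 3 holds with $v^*$ replaced by $0$, given a number of additional demonstrations polynomial in $n$, $|\mathcal A|$, $1/(1-\gamma)$, $1/\epsilon$ and $\ln(1/\delta)$. Theorem 4 holds given $2^{O(1/\epsilon)}$ times that many. In both cases the additional demonstrations have length polynomial in $1/(1-\gamma)$ and $1/\epsilon$.*

The proof uses a version of the simulation lemma of Kearns and Singh [15]. Let $\Lambda=\ell/(1-\gamma)$. This bounds the expected time to fill the bag from any starting point.

**Lemma 4.** *Let $\xi\in(0,1)$, $H=\lceil\ln(8\Lambda^2/\xi)/(1-\gamma)\rceil$ and $\beta=n+\ln(2n|\mathcal A|mH/\delta)$. Suppose that $m\ge C\beta n|\mathcal A|H\Lambda^2/\xi^2$. From $m$ demonstrations of length $H$ we can construct an estimate $\hat\theta$, and a set $\hat X$ defined by the flow constraints for $\hat\theta$ and one more linear inequality, such that the following hold with probability at least $1-\delta$. Here $\hat p_x$ is the law of the final bag computed from $\hat\theta$.*

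*(i) For every $x\in\hat X$, the true law of the final bag of $\pi_x$ is within $\xi$ of $\hat p_x$ in $\ell_1$.*

*(ii) For some $x\in\hat X$, $\|\hat p_x-p_E\|_1\le\xi$.*

*Proof.* Let $\#(s,a)$ count the observed transitions from $(s,a)$, and let $\hat\theta(s,a,\cdot)$ be their empirical law, chosen arbitrarily if there are none. Put
$$\rho(s,a)=\min\Big\{1,\sqrt{\beta/\#(s,a)}\Big\},\qquad c(x)=\sum_{s,b,a}x((s,b),a)\,\rho(s,a).$$
The extra inequality is $c(x)\le\xi/2$.

With probability at least $1-\delta/2$, the total variation distance between $\hat\theta(s,a,\cdot)$ and $\theta(s,a,\cdot)$ is at most $\rho(s,a)$ for every pair. To see this, draw the successors of each pair in advance, and take a union bound over the pairs and the $mH$ possible positive counts.

Let $\nu(s,a)$ be the expected count from one demonstration, so that $\sum\nu=H$. By Chernoff's bound, with probability at least $1-\delta/2$, every pair with $m\nu(s,a)\ge8H\beta$ has $\#(s,a)\ge m\nu(s,a)/2$.

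Fix data for which both events hold. Separating the rare pairs, the other pairs, and the steps from $H$ onward, we find that the expert's true flow $x_E$ satisfies
$$c(x_E)\le\frac{8n|\mathcal A|H\beta}m+\sqrt{\frac{2\beta n|\mathcal A|H}m}+\Lambda\gamma^H\le\frac\xi{4\Lambda}.$$
The middle term comes from the Cauchy–Schwarz inequality.

Now run any policy under both $\theta$ and $\hat\theta$. Use the same clocks, and until the runs separate use the same actions and maximally coupled transitions. The probability of separating before the bag is full is at most $c(x)$, where $x$ is the policy's flow in either model. So the two laws of the final bag are within $2c(x)$ in $\ell_1$. This proves (i).

For (ii), let $x$ be the expert's flow under $\hat\theta$. After a separation, at most $\Lambda$ steps remain in expectation, and $\rho\le1$. Hence $c(x)\le(1+\Lambda)c(x_E)\le\xi/2$, so $x\in\hat X$. Also $\|\hat p_x-p_E\|_1\le2c(x_E)\le\xi$. ∎

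*Proof of Theorem 5.* Run each algorithm with $\hat X$ and $\hat p_x$ in place of $X$ and $p_x$, dividing $\delta$ between the two sets of demonstrations.

For SMAL take $\xi=\eta/2$. By Lemmas 2 and 4, (5) holds for $\pi_x$ whenever $x\in\hat X$, and it holds for $\pi_E$ with the flow in (ii). So $v=0$ is feasible, and the rest of the proof is unchanged.

For Theorem 4 take the $\xi$ from its proof. By (ii), the minimum of the linear program is at most $2\xi$. Part (i) and the triangle inequality then give (8). ∎

## 7 Lower Bounds

All our examples have known transitions. Each has $T\ge2$ layers of states, numbered $0,\dots,T-1$, followed by an absorbing state with reward zero. We set $\gamma=1-1/T$. Given $f:\mathcal S\to[-1,1]$, assign the reward $\gamma^{T-1-t}f(s)$ to each state $s$ in layer $t$. The return is then
$$\frac\kappa T\sum_{t<T}f(s_t),\qquad\text{where }\kappa=\gamma^{T-1}\in[1/e,1]. \tag{9}$$
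So the examples are equally undiscounted episodic problems, as studied in [5].

A learner *achieves* a guarantee if it meets it with probability at least $3/4$ on every instance. Its running time includes the time to execute its policy for one episode.

### 7.1 Memory

The first two bounds need only the concave utility $u_0(g)=\min(g,0)$, and only the goal of matching the expert:
$$E_{\pi}u_0(\mathbf w\cdot\boldsymbol\Phi)\ge E_{\pi_E}u_0(\mathbf w\cdot\boldsymbol\Phi)-\epsilon\qquad\text{for all }\mathbf w\in\mathbb S^k. \tag{10}$$

In a *token MDP*, each state carries a vector $\mathbf e(s)\in\mathbb R^J$ that is zero or plus or minus a basis vector. The *imbalance* of an episode is $\Delta=\sum_t\mathbf e(s_t)$.

Take a four-wise independent family of $O(J^2)$ vectors $\sigma\in\{\pm1\}^J$, as in [16], and include the negation of each. There is one feature for each $\sigma$, obtained from $f(s)=\sigma\cdot\mathbf e(s)$ as in (9).

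**Lemma 5.** *If the expert always has $\Delta=0$, then every policy satisfying (10) has $E\|\Delta\|_2\le10T\epsilon$.*

*Proof.* Fix $\Delta$ and let $Y=\sigma\cdot\Delta$ for a uniformly random feature $\sigma$. Then $EY^2=\|\Delta\|_2^2$ and $EY^4\le3\|\Delta\|_2^4$. Hölder's inequality gives $E|Y|\ge\|\Delta\|_2/\sqrt3$. Since $Y$ is symmetric, $E\min(Y,0)\le-\|\Delta\|_2/(2\sqrt3)$.

The expert's return is always zero. Averaging (10) over the vertices of the simplex therefore gives $\kappa E\|\Delta\|_2/(2\sqrt3\,T)\le\epsilon$. Finally, $2\sqrt3\,e<10$. ∎

A policy has $K$ *memory states* if everything it retains about earlier states and actions is one of $K$ values. We allow it to know the time and to keep a random seed for free. Thus mixed policies have $K=1$.

**Theorem 6.** *For every $\epsilon\le1/61$ and infinitely many $n$, there is an MDP\R with $n$ states and $O(n^2)$ features, and an expert, such that every policy satisfying (10) has $\log_2K=\Omega(\epsilon^{-2}\ln n)$.*

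*Proof.* Let $L=\lfloor(61\epsilon)^{-2}\rfloor$, and let $q$ be large. In the first $L$ layers, the environment draws independent uniform symbols $x_1,\dots,x_L\in[q]$. The state showing $x_i$ carries the token $+\mathbf e_{(i,x_i)}$. The next layer is a single state with no token. In the last $L$ layers the agent chooses symbols $y_1,\dots,y_L$, with tokens $-\mathbf e_{(i,y_i)}$. So $T=2L+1$ and $n=2Lq+2$. The expert chooses $y=x$.

Suppose that $K\le\frac12(q/4)^{L/2}$, and fix all of the policy's random choices. Then $y$ is determined by the memory in the middle layer, so it is one of $K$ strings. A given string agrees with $x$ in at least $L/2$ places with probability at most $2^Lq^{-L/2}$. Hence with probability at least $1/2$ there are more than $L/2$ disagreements, and then $\|\Delta\|_2^2\ge L$.

So $E\|\Delta\|_2\ge\sqrt L/2$. But Lemma 5 gives $E\|\Delta\|_2\le30L\epsilon<\sqrt L/2$, a contradiction. ∎

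Since (7) implies (10), the bound also applies when there are no features.

### 7.2 Running time

Hardness of planning does not by itself imply hardness of imitation, because a demonstration may give the solution away. We therefore put many problems into one MDP, so that the demonstrations reveal only a few of the solutions.

A *binary CSP* has variables with values in $[q]$ and constraints on pairs of distinct variables. We use the following result of Guruswami et al. [17]. There is a constant $\lambda>0$ such that, for every large fixed $L$, an ETH-hard problem of size $V$ reduces deterministically to a binary CSP with at most $L$ constraints and $q=2^{V/L^{1-o(1)}}$. The reduction takes time polynomial in $q$ and $V$. The CSP is satisfiable for yes-instances. For no-instances, every assignment violates more than a $\lambda$ fraction of its constraints.

Say that an assignment *nearly solves* a CSP if it violates at most a $\lambda$ fraction of the constraints. The non-uniform Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3SAT on $V$ variables has no circuits of size $O(2^{cV})$. Under this hypothesis, the reduction shows that circuits that nearly solve all satisfiable instances with at most $L$ constraints need size $q^{L^{1-o(1)}}$.

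**Theorem 7.** *Assume the non-uniform ETH. Suppose that for each fixed $\epsilon$ a learner achieves (10) on all large instances from at most $\sqrt n$ demonstrations, in time bounded by a polynomial of degree $a(\epsilon)\ge1$ in the input length. Then $a(\epsilon)\ge(1/\epsilon)^{2-o(1)}$ as $\epsilon\to0$.*

*Proof.* Fix $\epsilon$ and any $L\le\lambda/(100\epsilon)^2$. It suffices to build circuits of size $q^{O(a(\epsilon))}$ that nearly solve every satisfiable instance with $L$ constraints.

*One instance.* We may assume that every variable occurs in a constraint. An episode starts in a state with no token and has two phases.

- For each variable $z$ in turn, the agent chooses a value $\alpha$. It then passes through one state for each constraint $c$ containing $z$, carrying the token $+\mathbf e_{(c,z,\alpha)}$.
- For each constraint $c$ on variables $z,z'$, the agent chooses a pair $(\alpha,\alpha')$ that satisfies $c$. It then passes through two states, carrying $-\mathbf e_{(c,z,\alpha)}$ and $-\mathbf e_{(c,z',\alpha')}$.

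An action that does not name a legal choice is treated as a fixed legal choice. There are $T=4L+1$ layers, $q^2$ actions and $J=2Lq$ token coordinates. After padding, there are exactly $n_0=O(Lq^2)$ states.

Following a satisfying assignment in both phases gives $\Delta=0$. If the assignment chosen in the first phase violates $c$, then $\Delta$ has a nonzero coordinate belonging to $c$. So that assignment violates at most $\|\Delta\|_2^2$ constraints.

*Many instances.* Given $B=64n_0$ satisfiable instances, take the disjoint union of their MDPs, using the same $J$ token coordinates in each. Start in a uniformly random component. Then $n=Bn_0$ and $\sqrt n=B/8$. The expert follows the lexicographically first solution of the instance in which it starts.

Let $\mathcal I$ be any nonempty set of satisfiable instances. Draw $I_1,\dots,I_B$ independently and uniformly from $\mathcal I$. Draw the demonstrations, run the learner, and execute its policy from a uniformly random component $j$.

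If the policy satisfies (10), Lemma 5 gives
$$E\|\Delta\|_2\le50L\epsilon\le\sqrt{\lambda L}/2.$$
By Markov's inequality, it then nearly solves $I_j$ with probability at least $1/2$. So the experiment nearly solves $I_j$ with probability at least $3/8$. Some demonstration starts in component $j$ with probability at most $1/8$. Therefore, with probability at least $1/4$, the experiment nearly solves $I_j$ without using the expert's solution to $I_j$.

By averaging, we can fix $j$, the other instances, the starting components of the demonstrations, and all random bits, so that this event occurs for at least a quarter of the $I_j\in\mathcal I$. Hard-wire these choices and the solutions of the other instances. The result is a circuit of size $q^{O(a(\epsilon))}$ that nearly solves a quarter of $\mathcal I$.

*All instances.* We finish with a covering argument in the style of Ko [18]. Start with all satisfiable instances, remove those that the circuit nearly solves, and repeat. For fixed $L$ an instance has $O(q^2)$ bits, so $O(q^2)$ rounds remove them all. Run all the resulting circuits and output the best assignment. ∎

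For fixed $\epsilon$, SMAL uses only $O(\ln n)$ demonstrations on these instances. So the degree of its running time is nearly optimal.

### 7.3 Demonstrations without features

Let $\sigma\in\{0,1\}^q$ be a uniformly random secret. A *noisy $L$-parity example* consists of a uniform $x\in[q]^L$ and the label $\sigma(x_1)\oplus\dots\oplus\sigma(x_L)$, flipped with probability $1/4$.

**Parity assumption.** There is a $c>0$ such that, for every sufficiently large fixed $L$, no algorithm running in time polynomial in $q$ distinguishes $q^{cL}$ such examples from examples with uniformly random labels with advantage $1/2$ for all large $q$.

Assumptions of this kind go back to Feige [19] and Alekhnovich [20]. The conjectured threshold is about $q^{L/2}$ examples, in agreement with lower bounds for statistical algorithms [21]. Daniely et al. [22] used a related assumption to show that extra data can be necessary for efficient learning.

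**Theorem 8.** *Under the parity assumption there is a $c'>0$ such that, for every sufficiently small fixed $\epsilon$, no polynomial-time learner achieves (7) from $n^{c'/\epsilon}$ demonstrations. The degree of the polynomial may depend on $\epsilon$ arbitrarily.*

*Proof.* Let $T=\lfloor1/(22\epsilon)\rfloor$ and $L=T-1$. In the first $L$ layers, the environment shows independent uniform symbols $x_1,\dots,x_L\in[q]$. The agent then chooses a bit $y$, which is the state in the last layer. Thus $n=Lq+3$. The expert chooses the noisy parity, so a demonstration is exactly a noisy $L$-parity example.

Let $f$ equal $\sigma(x_i)$ on the state showing $x_i$, and $y$ on the state in the last layer. By (9), the return is $\kappa Z/T$, where $Z=y+\sum_i\sigma(x_i)$. Let $u(g)$ be the distance from $g$ to the nearest multiple of $2\kappa/T$. This function is 1-Lipschitz, and
$$Eu(\kappa Z/T)=\frac\kappa T\Pr[Z\text{ is odd}].$$
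For the expert, $Z$ is odd with probability $1/4$. For a policy satisfying (7), it is odd with probability at most $1/4+\epsilon T/\kappa\le3/8$. Such a policy outputs the true parity of a fresh $x$ with probability at least $5/8$. It therefore predicts the noisy label with probability at least $9/16$.

To build a distinguisher, train the learner on $n^{c'/\epsilon}$ examples and test its policy on $q$ more, enforcing the time bound throughout. Accept if at least a $17/32$ fraction of the predictions are correct. Parity examples are accepted with probability at least $3/4-o(1)$. Random labels are accepted with probability $o(1)$.

For small $\epsilon$ and large $q$, we have $L\ge1/(25\epsilon)$ and $n\le q^2$. With $c'=c/100$, the distinguisher uses at most $q^{cL}$ examples, contradicting the assumption. ∎

For fixed horizon, accuracy and number of actions, the oracle method of [5] needs only a nearly linear number of demonstrations. So under the parity assumption, its oracle has no polynomial-time approximation scheme, and the number of demonstrations required by an efficient learner without features is $n^{\Theta(1/\epsilon)}$.

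One gap remains. Theorem 7 restricts the number of demonstrations. For a learner with no features and unlimited demonstrations, our results place the best degree of the running time between $\Omega(1/\epsilon)$, under the parity assumption, and $O(1/\epsilon^2)$.
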